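# Shuffled BOLT: A Sharp Bayes-Error Bound for Label Trees via a Random Class Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes optimal learning threshold (BOLT) loss of Tavasoli Naeini et al. tests each class against the classes listed before it. The resulting classifier can have nearly twice the Bayes error rate (BER). This work determines how much of that loss is caused by the order of the classes. Under a uniformly random order, the expected error is at most $5/4$ times the BER. We find the exact worst case for every number of classes and every BER, and show that the best order has the same worst case. We then prove that, under a random order, the BOLT chain is stochastically the worst of all label trees. The factor $5/4$ therefore holds for greedy prediction in every tree with Bayes-optimal nodes, whatever its depth or branching, and the worst-case excess error falls from $1/2$ to $3-2\sqrt2$. We also obtain a sharp bound on the optimized BOLT risk and a guarantee for imperfectly trained models.

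## I. Introduction

The BER is the benchmark against which any classification rule is measured. For a task with $m\ge2$ classes, feature $X$, and posterior probabilities $\eta_1(x),\ldots,\eta_m(x)$, it equals

$$
\varepsilon=1-\mathbb E\Big[\max_{i}\eta_i(X)\Big].
$$

The BOLT framework [1] bounds $\varepsilon$ through $m-1$ nested binary tests and trains a model to minimize that bound. The classifier built from the population minimizer has error at most $(2-2^{2-m})\varepsilon$ [1, Thms. 3 and 4].

For a prescribed order, this factor cannot be improved. If the posterior is proportional to $(1,1,2,4,\ldots,2^{m-2})$, then $\varepsilon=1/2$, while the classifier outputs the first class and has error $1-2^{1-m}$. Reversing the list makes the same classifier Bayes optimal.

The dependence on the order is noted in [1] but not quantified. A single order has to serve all feature values, so the classes cannot simply be sorted by their posteriors. We ask: *how close to the BER can one class order always bring BOLT, and could another way of nesting the classes do worse?*

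### A. Contributions

1. We show that a uniformly random order gives expected error at most $\kappa_m\varepsilon$, where
$$
\kappa_m=1+\frac{\lfloor (m-1)^2/4\rfloor}{m(m-1)}<\frac54 .
$$
For every $m$ and $\varepsilon$, we find the exact worst case and a task on which all orders attain it (Theorem 1).

2. We prove that every randomly labeled tree stochastically dominates the randomly ordered BOLT chain, at every posterior (Theorem 2). The upper bounds thus extend to nested dichotomies and to hierarchical softmax with greedy decoding.

3. We show that the optimized BOLT risk is on average at most $(3/2-1/m)\varepsilon$, which is sharp (Theorem 3).

4. We show that models with average excess BOLT risk $r$ have average error at most $\kappa_m\varepsilon+\sqrt{\varepsilon r}+r$ (Theorem 4). Under the Unique Games Conjecture, beating $5/4$ is NP-hard even when a nearly Bayes-optimal order exists (Corollary 3).

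### B. Organization

Section II reviews earlier work. Section III bounds the error of BOLT and extends the bound to all trees. Section IV treats training, Section V gives exact numerical examples, and Section VI concludes. Deferred proofs are in the appendices.

### C. Notation

We write $n=m-1$, $[n]=\{1,\ldots,n\}$, and $[u]_+=\max\{u,0\}$. A *word* is a list of distinct classes, called its letters, and $\alpha\beta$ denotes concatenation. An *order* $\sigma=\sigma_1\cdots\sigma_m$ is a word containing all classes. Given weights $w_i\ge0$, the total weight of a word $\alpha$ is $w(\alpha)$. Expectation over a uniform order, independent of $X$, is denoted by $\mathbb E_\sigma$.

## II. Related Work

### A. Bayes Error of Nested Classifiers

Nested decisions underlie ordered one-against-all classification [2], nested dichotomies [3], and hierarchical softmax [4]. Beygelzimer et al. [5] proved that every binary tree on at least three classes is inconsistent, even with Bayes-optimal nodes. Their filter tree restores consistency by changing the training data at each node.

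Dembczyński et al. [6], [7] quantified the failure of greedy prediction for a fixed labeling. Its worst-case excess error is $1/2-2^{-d}$ on a complete binary tree of depth $d$, and they reduce it by searching more of the tree. El-Yaniv and Etzion-Rosenberg [8] used Jensen–Shannon bounds to guide a heuristic choice of tree.

To our knowledge, the best earlier factor for greedy prediction that is uniform in $m$ is two. We lower it without changing the node problems or the prediction rule. Apart from Theorem 4, our results assume unrestricted node classifiers. This matters, since Daniely et al. [9] showed that random labelings can cause large approximation error when the nodes are low-dimensional halfspaces.

### B. Inequalities for Random Orders

Johnson et al. [10] proved that events increasing in the strong Bruhat order are positively correlated, and that this fails for the weak order. The accuracy of BOLT is monotone only in the weak order, so their inequality does not apply. Lemma 3 provides the substitute that we need.

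The proof of Lemma 2 uses the classical reverse martingale for sampling without replacement [11]. Its rearrangement step is modeled on the subadditivity of renewal measures [12]. Our hardness statement is an application of the theorem of Guruswami et al. [13] on ordering problems.

## III. Universal Bound for Label Trees

### A. Preliminaries

Fix an order $\sigma$. For scores $h_1=-1$ and $h_2,\ldots,h_m\in[-1,0]$, the BOLT loss of the label $\sigma_k$ is $1+h_k-\sum_{i>k}h_i$. Let $\mathcal L_\sigma(h)$ be the population risk of a score function $h$. At a point with posterior $w=\eta(x)$, put

$$
S_k=w(\sigma_1\cdots\sigma_k),\qquad d_k=w_{\sigma_k}-S_{k-1},\qquad S_0=0 .
$$

The conditional risk is $1+\sum_k h_kd_k$. As in [1, Thm. 3], it is minimized by taking $h_k=-1$ when $k=1$ or $d_k>0$, and $h_k=0$ otherwise. The BOLT classifier outputs the last class with score $-1$.

**Definition 1 (Records).** The $k$th letter of a word $\sigma$ is a *record* if $d_k>0$. Let $V(\sigma)$ be the largest weight of a record, or zero if there is none, and let
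$$
\Phi(\sigma)=\sum_k[d_k]_+ .
$$

A record is heavier than every earlier letter, so the last record has weight $V(\sigma)$. The error of the BOLT classifier and the optimized risk are therefore

$$
R_\sigma=1-\mathbb E_X V(\sigma),\qquad \mathcal L^\star_\sigma=1-\mathbb E_X\Phi(\sigma),
$$

where both functions are evaluated at $w=\eta(X)$.

**Lemma 1 (Properties of records).** For arbitrary nonnegative weights, the following hold.

(a) If $k_1<\cdots<k_s$, then $d_{k_1}+\cdots+d_{k_s}\le w_{\sigma_{k_s}}$. In particular, $\Phi\le V$.

(b) If $w_i\ge w_j$, then $V(\alpha\,ij\,\beta)\ge V(\alpha\,ji\,\beta)$.

(c) If every letter of $\beta$ has weight at most $w(\alpha)$, then $V(\alpha\beta)=V(\alpha)$.

*Proof.* See Appendix A. ∎

### B. Bounding the Error of the BOLT Classifier

The Bayes class is missed when the classes before it weigh at least as much as it does. In that event, an earlier record recovers part of the accuracy. The next lemma controls the two effects together.

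**Lemma 2 (First passage).** Let $\omega$ be a uniform order of $n$ letters with total weight $W$, and define $S_k$ and $d_k$ from $\omega$. For $t>0$, put

$$
K=\max\{k\in\{0,\ldots,n\}:S_k<t\},\qquad 
\Phi_t(\omega)=\sum_{k\in[n]:\,S_{k-1}<t}[d_k]_+ .
$$

If $\psi:\{0,\ldots,n\}\to[0,\infty)$ is nonincreasing and $\psi(n)=0$, then

$$
\mathbb E\big[(t-\Phi_t(\omega))\,\psi(K)\big]\le \frac Wn\max_{0\le k\le n}k\,\psi(k).
$$

*Proof.* See Appendix B. ∎

For $0\le\varepsilon\le n/m$, define

$$
\Gamma_m(\varepsilon)=\frac1m\min_{j\in[n]}
\left\{(n-j)\Big(1-\varepsilon-\frac\varepsilon n\Big)+\Big\lfloor\frac{j^2}4\Big\rfloor\frac\varepsilon n\right\}.
\tag{1}
$$

**Theorem 1 (Sharp error bound).** Every $m$-class task with BER $\varepsilon$ satisfies

$$
\min_\sigma R_\sigma\le\mathbb E_\sigma R_\sigma\le\varepsilon+\Gamma_m(\varepsilon)\le\kappa_m\varepsilon .
\tag{2}
$$

For every $\varepsilon\in[0,n/m]$, there is a task with uniform priors and BER $\varepsilon$ on which $R_\sigma=\varepsilon+\Gamma_m(\varepsilon)$ for all orders. The last inequality in (2) is an equality for $\varepsilon\le1/2$.

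*Proof.* Fix a posterior $w$ and a class $*$ of largest weight $a$. Put $W=1-a$ and $b=W/n$. Generate $\sigma$ from a uniform order $\omega$ of the other classes by inserting $*$ after the first $I$ letters, where $I$ is independent of $\omega$ and uniform on $\{0,\ldots,n\}$.

Use the notation of Lemma 2 with $t=a$. If $I\le K$, then $*$ is a record and $V(\sigma)=a$. If $I>K$, then $\sigma$ and $\omega$ share their first $K+1$ letters, so $V(\sigma)\ge\Phi(\sigma)\ge\Phi_a(\omega)$. Hence

$$
m\,(a-\mathbb E_\sigma V)\le\mathbb E\big[(a-\Phi_a(\omega))(n-K)\big].
$$

We have $w_{\omega_1}\le\Phi_a(\omega)\le V(\omega)\le a$. Thus $a-\Phi_a(\omega)$ is nonnegative and has mean at most $a-b$.

For $j\in[n]$, use $n-K\le(n-j)+[j-K]_+$ and apply Lemma 2 with $\psi(k)=[j-k]_+$. This gives

$$
m\,(a-\mathbb E_\sigma V)\le(n-j)(a-b)+\lfloor j^2/4\rfloor\,b .
$$

Averaging over $X$ replaces $a$ by $1-\varepsilon$ and $b$ by $\varepsilon/n$. Minimizing over $j$ proves the middle inequality in (2), and $j=n$ gives the last one. Sharpness is proved in Appendix C. ∎

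**Corollary 1 (Bound independent of the number of classes).** We have $\Gamma_m\le\Gamma$, where

$$
\Gamma(\varepsilon)=
\begin{cases}
\varepsilon/4,&0\le\varepsilon\le2/3,\\
3-2\varepsilon-1/\varepsilon,&2/3\le\varepsilon\le1.
\end{cases}
$$

Moreover, $\Gamma_m(\varepsilon)\to\Gamma(\varepsilon)$ as $m\to\infty$ for every $\varepsilon<1$. The supremum of $\mathbb E_\sigma R_\sigma-\varepsilon$ over all $m$ and all tasks is $3-2\sqrt2\approx0.172$.

*Proof.* See Appendix C. ∎

**Remark 1.** Since $R_\sigma\ge\varepsilon$ for every order, Markov's inequality also gives a guarantee for a single draw. For $c>1$, we have $R_\sigma\le(1+c/4)\varepsilon$ with probability at least $1-1/c$.

### C. Extension to Arbitrary Trees

**Definition 2 (Greedy label tree).** Let $T$ be a rooted tree with $m$ leaves, numbered from left to right, in which every internal node has at least two children. An order $\sigma$ places class $\sigma_k$ at leaf $k$. The greedy classifier starts at the root and repeatedly moves to a child whose leaves have the largest total weight. Let $V_T(\sigma)$ be the smallest weight of a leaf that can be reached in this way, and put $R_{T,\sigma}=1-\mathbb E_XV_T(\sigma)$.

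Each move is the Bayes decision for the problem at that node. Ties are resolved unfavorably, so an upper bound on $R_{T,\sigma}$ holds for every tie-breaking rule.

BOLT corresponds to the *chain*, whose root separates leaf $m$ from a chain on the first $m-1$ leaves. For the chain, $V_T=V$ by induction. Indeed, at a tie between a leaf and the preceding subtree, no leaf of that subtree is heavier than the tied leaf.

To compare other trees with the chain, we show that moving a heavy block of letters forward helps on average.

**Lemma 3 (Block exchange).** Let $f$ be a real function of orders that does not decrease when a letter is swapped with an immediately preceding letter of no greater weight. Cut a uniform order into four words $\mu\alpha\beta\nu$ of fixed lengths. Let $g(\mu,\alpha,\beta,\nu)$ be a real function that does not decrease when a letter of $\alpha$ is exchanged with a strictly lighter letter of $\beta$. Then

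$$
\mathbb E\Big[g\cdot\big(f(\mu\beta\alpha\nu)-f(\mu\alpha\beta\nu)\big)\Big]\ge0 .
$$

*Proof.* Move the letters of $\alpha$ across $\beta$ by adjacent swaps, starting with the last letter of $\alpha$. Write $\alpha=\alpha' i\alpha''$ and $\beta=\beta' j\beta''$, where $i$ is the $p$th letter of $\alpha$ and $j$ is the $q$th letter of $\beta$. When $i$ crosses $j$, the value of $f$ changes by

$$
\Delta_{pq}=f(\mu\alpha'\beta'\,ji\,\beta''\alpha''\nu)-f(\mu\alpha'\beta'\,ij\,\beta''\alpha''\nu).
$$

These increments sum to $f(\mu\beta\alpha\nu)-f(\mu\alpha\beta\nu)$.

Let $\tau$ exchange the $p$th letter of $\alpha$ with the $q$th letter of $\beta$. This involution preserves the uniform distribution and reverses the sign of $\Delta_{pq}$. Therefore

$$
2\,\mathbb E[g\,\Delta_{pq}]=\mathbb E\big[(g-g\circ\tau)\,\Delta_{pq}\big].
$$

If $w_j>w_i$, both factors on the right are nonnegative. If $w_j<w_i$, both are nonpositive. If $w_j=w_i$, then $\Delta_{pq}=0$. Summing over $p$ and $q$ proves the claim. ∎

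**Theorem 2 (The chain is the worst tree).** For every tree $T$, all nonnegative weights, and every real $t$, a uniform order satisfies

$$
\Pr\{V_T(\sigma)>t\}\ge\Pr\{V(\sigma)>t\}.
$$

*Sketch of the Proof.* By induction, the subtrees of the root can be replaced by chains. Selecting the heaviest subtree is then the same as moving its block to the front of $\sigma$ and running BOLT. By Lemma 3, moving this block past each earlier block helps on average. The full proof, including ties, is in Appendix D. ∎

Integrating over $t$ and $X$ gives the following.

**Corollary 2 (Universal bound).** For every task and every tree $T$,

$$
\min_\sigma R_{T,\sigma}\le\mathbb E_\sigma R_{T,\sigma}\le\mathbb E_\sigma R_\sigma\le\varepsilon+\Gamma_m(\varepsilon)\le\tfrac54\varepsilon .
$$

By conditioning on the shape, the bound also covers any random tree whose law is invariant under relabeling the classes.

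**Remark 2 (Limits of choosing the shape).** For $m\ge3$, no choice of binary tree guarantees a factor below $7/6$. To see this, symmetrize the example of [5]. Let $X$ be a uniform ordered triple of distinct classes, with posteriors $\frac12-2\delta$, $\frac14+\delta$, $\frac14+\delta$, where $0<\delta<1/12$. In any labeled binary tree, one member of each triple is separated from the other two first. With probability $1/3$ this is the Bayes class, which is then missed. Every binary tree therefore has error $\frac7{12}+\delta$, while $\varepsilon=\frac12+2\delta$.

## IV. BOLT Training Under a Random Order

### A. BOLT Population Risk

The optimized risk $\mathcal L_\sigma^\star$ serves in [1] as an upper bound on the BER. By Corollary 2 and Lemma 1(a), its average over orders also bounds the average error of every label tree. The next result gives its exact worst case.

**Theorem 3 (Sharp bound on the max-sum gap).** Every task satisfies

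$$
\mathbb E_\sigma\mathcal L^\star_\sigma
\le\varepsilon+\frac1m\sum_{k=1}^{n}\Big(\min\Big\{1-\varepsilon,\frac{k\varepsilon}{n}\Big\}-\frac\varepsilon n\Big)
\le\Big(\frac32-\frac1m\Big)\varepsilon .
\tag{3}
$$

For every $\varepsilon\in[0,n/m]$, there is a task with BER $\varepsilon$ on which $\mathcal L_\sigma^\star$ equals the middle expression for all orders. The last inequality is an equality for $\varepsilon\le1/2$.

*Proof.* See Appendix E. ∎

For $m\ge4$, the factor in (3) exceeds $\kappa_m$. Theorem 1 therefore cannot be obtained through the inequality $R_\sigma\le\mathcal L_\sigma^\star$ used in [1].

### B. Learning With Imperfect Minimization

For each order $\sigma$, let $h^\sigma$ be any measurable score function with values in $[-1,0]^m$ and $h_1^\sigma\equiv-1$. Put

$$
r=\mathbb E_\sigma\big[\mathcal L_\sigma(h^\sigma)-\mathcal L_\sigma^\star\big].
$$

This quantity includes approximation, estimation, and optimization errors. To classify $x$, draw $U$ uniformly from $(0,1)$ and output $\sigma_J$, where $J=\max\{k:h_k^\sigma(x)\le-U\}$. For scores in $\{-1,0\}$, this is the rule of [1].

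**Theorem 4 (Trained models).** The error of this classifier, averaged over $\sigma$ and $U$, is at most

$$
\kappa_m\varepsilon+\sqrt{\varepsilon r}+r .
$$

*Proof.* See Appendix F. ∎

### C. Searching for a Better Order

On a particular task, some orders may be much better than average. Finding one can be hard even when the distribution is known.

**Corollary 3 (Hardness).** Assume the Unique Games Conjecture and fix $\delta\in(0,1/8)$. Given an explicit finite task that admits an order with $R_\sigma\le(1+\delta)\varepsilon$, it is NP-hard to find an order with $R_\sigma\le(5/4-\delta)\varepsilon$.

*Proof.* See Appendix G. ∎

## V. Numerical Examples

The values in this section are computed exactly and then rounded. Table I compares the guarantees, each of which is sharp.

**Table I.** Worst-case ratios to the BER.

| Setting | $m=3$ | $m=4$ | $m=5$ | $m=10$ | $m\to\infty$ |
|---|---|---|---|---|---|
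| BOLT risk and error, prescribed order [1] | 1.500 | 1.750 | 1.875 | 1.996 | 2 |
| BOLT risk, random or best order | 1.167 | 1.250 | 1.300 | 1.400 | 3/2 |
| BOLT error, random or best order | 1.167 | 1.167 | 1.200 | 1.222 | 5/4 |

Consider the constant posterior $(1,1,2,4)/8$, for which $\varepsilon=1/2$. In the listed order, BOLT has error $7/8$. Under a random order, $V$ takes the values $4/8$, $2/8$, $1/8$ with probabilities $3/4$, $1/6$, $1/12$. The average error is $55/96$, against the bound $56/96$ of Theorem 1. The average optimized risk is $58/96$, against the bound $60/96$ of Theorem 3. The balanced binary tree has error $1/2$ under every order.

## VI. Conclusions

Shuffling the classes once before training lowers the worst-case factor of BOLT from $2$ to $5/4$, and no choice of order gives a better uniform guarantee. The BOLT chain is extremal among randomly labeled trees, so the same bound holds for all of them. We have not determined the factor of the *best* binary tree. It lies between $7/6$ and $\kappa_m$, and these values coincide for $m=3$ and $m=4$.

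## Appendix A: Proof of Lemma 1

For (a), we have $d_{k_1}\le w_{\sigma_{k_1}}$ and $d_{k_l}\le w_{\sigma_{k_l}}-w_{\sigma_{k_{l-1}}}$ for $l\ge2$. These bounds telescope. Taking the positions of the records gives $\Phi\le V$.

For (b), the swap does not change whether any other letter is a record. If $i$ or $j$ is a record of $\alpha\,ji\,\beta$, then $w_i>w(\alpha)$. In that case $i$ is a record of $\alpha\,ij\,\beta$, and its weight is at least that of either letter.

For (c), no letter of $\beta$ is a record of $\alpha\beta$. ∎

## Appendix B: Proof of Lemma 2

We first show that

$$
\mathbb E[(t-S_K)\psi(K)]\le\mathbb E[\Phi_t(\omega)\psi(K)].
\tag{4}
$$

Orders with $K=n$ contribute zero. Suppose $K<n$ and let $i=\omega_{K+1}$. Let $\alpha$ be the shortest prefix of $\omega$, possibly empty, with $w(\alpha)\ge t-w_i$. Since $S_K\ge t-w_i$, this prefix has length at most $K$. We can therefore write $\omega=\alpha\beta\, i\,\gamma$. Define

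$$
\omega'=\beta\, i\,\alpha\gamma,\qquad q=|\beta|+1 .
$$

The map $\omega\mapsto(\omega',q)$ is injective. The pair determines $\beta$ and $i$, and $\alpha$ is the shortest prefix of the remaining word with weight at least $t-w_i$.

Mark quantities computed from $\omega'$ with a prime. Three facts hold.

- The first $K+1$ letters of the two orders form the same set. Hence $K'\le K$ and $\psi(K')\ge\psi(K)$.
- We have $S'_{q-1}=w(\beta)\le S_K<t$, so position $q$ is counted in $\Phi_t(\omega')$.
- We have $d'_q=w_i-w(\beta)\ge t-w(\alpha)-w(\beta)=t-S_K$.

Summing over $\omega$ and using injectivity gives

$$
\sum_\omega(t-S_K)\psi(K)\le\sum_{\omega'}\psi(K')\sum_{q:\,S'_{q-1}<t}[d'_q]_+ ,
$$

where the outer sums run over all orders. This is (4). Equivalently,

$$
\mathbb E[(t-\Phi_t(\omega))\psi(K)]\le\mathbb E[S_K\psi(K)].
\tag{5}
$$

Now reveal $\omega$ from right to left. Given $\omega_{k+1},\ldots,\omega_n$, the letter $\omega_k$ is uniform among the remaining $k$ letters. Hence $S_k/k$ is a martingale as $k$ decreases from $n$ to $1$.

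Stop when $S_k<t$ for the first time, or at $k=1$. The stopping index is $N=\max\{K,1\}$, and optional stopping gives $\mathbb E[S_N/N]=W/n$. In all cases, including $K=0$,

$$
S_K\psi(K)\le\frac{S_N}{N}\max_k k\,\psi(k).
$$

Taking expectations and using (5) proves the lemma. ∎

## Appendix C: Proof of Sharpness in Theorem 1 and of Corollary 1

For $k\in\{0,\ldots,\lfloor n/2\rfloor\}$, put $b=1/(m+k)$ and define a task $\mathcal P_k$ as follows. The feature $X$ is uniform on $[m]$. Class $X$ has posterior $(k+1)b$, and every other class has posterior $b$. The priors are uniform, and the BER is $\varepsilon_k=nb$.

Fix any order. The position of class $X$ is uniform on $[m]$. This class is selected exactly when at most $k$ classes precede it, and otherwise a class of weight $b$ is selected. Hence

$$
R_\sigma-\varepsilon_k=\frac{k(n-k)\,b}{m}\quad\text{for every }\sigma .
\tag{6}
$$

At $\varepsilon_k$, the $j$th affine function in (1) equals $\frac bm\big((n-j)k+\lfloor j^2/4\rfloor\big)$. This agrees with (6) exactly when $k(j-k)=\lfloor j^2/4\rfloor$, that is, when $|j-2k|\le1$. Consequently:

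- for $1\le k\le\lfloor n/2\rfloor$, the function with $j=2k-1$ is tight on both $\mathcal P_{k-1}$ and $\mathcal P_k$;
- the function with $j=n$ is tight on $\mathcal P_{\lfloor n/2\rfloor}$ and on the noiseless task whose label is $X$.

Mix the two tasks in each pair on disjoint feature sets. Both $\varepsilon$ and $R_\sigma$ are affine in the mixing weight, so the same function remains tight. These mixtures cover all of $[0,n/m]$. Since the upper bound in (2) is already proved, their excess error equals $\Gamma_m(\varepsilon)$.

In particular, $\Gamma_m$ is the linear interpolant of the origin and the points in (6). It equals $(\kappa_m-1)\varepsilon$ up to $\varepsilon_{\lfloor n/2\rfloor}\ge1/2$. Replacing feature values by disjoint intervals gives the same examples with densities. This completes the proof of Theorem 1.

For Corollary 1, the function $\Gamma$ is concave, because its two pieces are concave and have the same value and slope at $2/3$. For $\varepsilon>0$ it can be written as

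$$
\Gamma(\varepsilon)=\max_{0\le u\le1-\varepsilon}u\,(1-u/\varepsilon).
$$

With $u=kb\le1-\varepsilon_k$, the value in (6) is $\frac nm\,u(1-u/\varepsilon_k)\le\Gamma(\varepsilon_k)$. Interpolation and concavity give $\Gamma_m\le\Gamma$.

If $m\to\infty$ and $k/m\to\theta\in[0,1/2]$, then

$$
\varepsilon_k\to\frac1{1+\theta},\qquad
\Gamma_m(\varepsilon_k)\to\frac{\theta(1-\theta)}{1+\theta}=\Gamma\Big(\frac1{1+\theta}\Big).
$$

The points $\varepsilon_k$ become dense in $[2/3,1]$, and the smallest tends to $2/3$. Together with $\kappa_m\to5/4$, this proves convergence. Finally, $\Gamma$ attains its maximum $3-2\sqrt2$ at $\varepsilon=1/\sqrt2$. ∎

## Appendix D: Proof of Theorem 2

We use induction on the number of leaves. For one leaf, $V_T=V$.

Otherwise, let $T_1,\ldots,T_s$ be the subtrees of the root, and cut $\sigma=\alpha_1\cdots\alpha_s$ into the corresponding blocks. Let $M$ be the set of indices $c$ that maximize $w(\alpha_c)$. Then

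$$
V_T(\sigma)=\min_{c\in M}V_{T_c}(\alpha_c).
$$

Condition on the set of letters in each block. This fixes $M$ and leaves the blocks independently and uniformly ordered. Under this conditional law, the induction hypothesis gives

$$
\Pr\{V_T(\sigma)>t\}=\prod_{c\in M}\Pr\{V_{T_c}(\alpha_c)>t\}
\ge\prod_{c\in M}\Pr\{V(\alpha_c)>t\}
=\Pr\Big\{\min_{c\in M}V(\alpha_c)>t\Big\}.
$$

Let $c^\star$ be the smallest index attaining the last minimum, and put $f=\mathbf 1\{V>t\}$. Removing the conditioning yields

$$
\Pr\{V_T(\sigma)>t\}\ge\mathbb E f(\alpha_{c^\star}).
\tag{7}
$$

For $l<c$, let $\sigma^{c,l}$ be obtained from $\sigma$ by moving $\alpha_c$ to just before $\alpha_l$, and put $\sigma^{c,c}=\sigma$. Every letter has weight at most that of its block, and hence at most $w(\alpha_{c^\star})$. Lemma 1(c) therefore gives $f(\alpha_{c^\star})=f(\sigma^{c^\star,1})$. Telescoping, we obtain

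$$
f(\alpha_{c^\star})-f(\sigma)=\sum_{1\le l<c\le s}\mathbf 1\{c^\star=c\}\,\big(f(\sigma^{c,l})-f(\sigma^{c,l+1})\big).
\tag{8}
$$

Fix $l<c$. The order $\sigma^{c,l+1}$ is uniform, since it arises from $\sigma$ by a fixed permutation of positions. It has the form $\mu\,\alpha_l\alpha_c\,\nu$, while $\sigma^{c,l}=\mu\,\alpha_c\alpha_l\,\nu$.

We apply Lemma 3 with $g=\mathbf 1\{c^\star=c\}$. The hypothesis on $f$ follows from Lemma 1(b). For the hypothesis on $g$, suppose $g=1$ and exchange a letter of $\alpha_l$ with a strictly lighter letter of $\alpha_c$. Block $c$ was a heaviest block and now becomes the unique heaviest block, so $g$ remains $1$.

Every summand in (8) thus has nonnegative expectation. Together with (7), this gives $\Pr\{V_T(\sigma)>t\}\ge\mathbb E f(\sigma)=\Pr\{V(\sigma)>t\}$. ∎

## Appendix E: Proof of Theorem 3

The function $F(w)=\mathbb E_\sigma\Phi(\sigma)$ is convex in $w$ and invariant under permutations of the coordinates. For each $x$, move a largest coordinate of $\eta(x)$ to the first place. Then average over permutations of the other coordinates and over $X$. Jensen's inequality gives

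$$
\mathbb E_XF(\eta(X))\ge F(a,b,\ldots,b),\qquad a=1-\varepsilon,\quad b=\varepsilon/n\le a .
$$

For these weights, suppose that $k$ classes precede the distinguished class of weight $a$. If $k=0$, then $\Phi=a$. If $k\ge1$, then $\Phi=b+[a-kb]_+$, so $a-\Phi=\min\{a,kb\}-b$. Since $k$ is uniform on $\{0,\ldots,n\}$, the first inequality in (3) follows.

Equality holds for every order when $X$ is uniform on $[m]$, class $X$ has posterior $a$, and every other class has posterior $b$.

The sum in (3) is at most $b\sum_{k=1}^n(k-1)=(m-2)\varepsilon/2$, with equality for $\varepsilon\le1/2$. This gives the last inequality. ∎

## Appendix F: Proof of Theorem 4

Fix $x$, and use $a$, $W$, $*$, $\omega$, and $I$ as in the proof of Theorem 1. Let $B$ be the weight of the word preceding $*$, and let $\Phi^-\in[0,a]$ be the value of $\Phi$ on that word. Put

$$
\xi_k=\mathbf 1\{h_k^\sigma(x)\le-U\},\qquad
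\rho=\sum_{k=1}^m\big([d_k]_+-\xi_kd_k\big),\qquad
D=a-w_{\sigma_J},
$$

where $d_k$ is computed from $\sigma$. Every summand of $\rho$ is nonnegative. Since $\mathbb E_U\xi_k=-h_k^\sigma(x)$, the average of $\rho$ over $\sigma$, $U$, and $X$ is $r$. The average of $D$ is the excess error.

Fix $\lambda>1$. We claim that

$$
D-\lambda\rho\le\big[a-\Phi^--\lambda[a-B]_+\big]_+ .
\tag{9}
$$

Suppose first that $\xi_{I+1}=1$. Either $J=I+1$ and $D=0$, or $J>I+1$ and $\rho\ge-d_J\ge D$. In both cases the left side of (9) is nonpositive.

Suppose next that $\xi_{I+1}=0$. Then $\rho\ge[a-B]_+$. By Lemma 1(a),

$$
w_{\sigma_J}\ge\sum_k\xi_kd_k=\Phi(\sigma)-\rho\ge\Phi^-+[a-B]_+-\rho .
$$

Hence $D-\lambda\rho\le a-\Phi^--[a-B]_+-(\lambda-1)\rho$, which implies (9).

Let $t$ be independent and uniform on $[a-a/\lambda,\,a]$. Then
$$
\Pr\{t\le B\mid B\}=\big[1-\lambda[a-B]_+/a\big]_+ .
$$
For $0\le y\le a$ and $c\ge0$, we have $[y-c]_+\le y[1-c/a]_+$. Thus (9) gives

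$$
\mathbb E[D-\lambda\rho]\le
\mathbb E\big[(t-\Phi^-)\mathbf 1\{B\ge t\}\big]+\mathbb E\big[(a-t)\mathbf 1\{B\ge t\}\big].
$$

For fixed $t$, the event $B\ge t$ is the event $I>K$, with $K$ as in Lemma 2. On this event, $\Phi^-\ge\Phi_t(\omega)$. Lemma 2 with $\psi(k)=n-k$ bounds the first term by $(\kappa_m-1)W$.

Since $\mathbb EB=W/2$, Markov's inequality bounds the second term by

$$
\frac a{2\lambda}\Pr\Big\{B\ge a-\frac a\lambda\Big\}\le\frac{W}{4(\lambda-1)} .
$$

After averaging over $X$, the error is at most $\kappa_m\varepsilon+\frac{\varepsilon}{4(\lambda-1)}+\lambda r$. The infimum over $\lambda>1$ is $\kappa_m\varepsilon+\sqrt{\varepsilon r}+r$. ∎

## Appendix G: Proof of Corollary 3

We use the main theorem of [13]. Fix $q$ and a payoff $P$, with values in $[0,1]$, on the orders of $q$ items. An instance is a distribution on $q$-tuples of distinct variables. The value of an order of all variables is the expected payoff of the relative order it induces on the tuple. Under the Unique Games Conjecture, the following holds for every $\gamma>0$. Given an instance with an order of value at least $\max P-\gamma$, it is NP-hard to find an order of value at least $\bar P+\gamma$, where $\bar P$ is the uniform average of $P$.

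Choose $q$ with $\kappa_q>5/4-\delta/2$, and put $k=\lfloor(q-1)/2\rfloor$. Give the $q$ items the weights $(k+1,1,\ldots,1)/(q+k)$ and take $P=V$. With $\varepsilon=(q-1)/(q+k)$, Appendix C gives $\max P=1-\varepsilon$ and $\bar P=1-\kappa_q\varepsilon$.

Given an instance, let the variables be the classes and let $X$ be the random tuple. The posterior places the above weights on the members of the tuple and zero on all other classes. This task has BER $\varepsilon$. Letters of weight zero do not affect $V$, so the value of $\sigma$ is $1-R_\sigma$.

Take $\gamma=\delta\varepsilon/2$. An order of value at least $\max P-\gamma$ has $R_\sigma\le(1+\delta)\varepsilon$. An order with $R_\sigma\le(5/4-\delta)\varepsilon$ has value at least $\bar P+\gamma$. The corollary follows. ∎
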